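# On fake stationary regimes of rough affine Volterra processes with jumps and an application to the Markowitz problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many moments of a rough variance process can be held constant in time once jumps are allowed. We consider non-negative, square-integrable, one-dimensional affine Volterra processes with time-dependent diffusion coefficient and jump intensities. The kernel is fractional, possibly damped, with index $H\in(0,\frac12)$, and the initial curve is a deterministic function times $V_0$. Without jumps, no non-trivial solution has its first three moments constant. With jumps, positive mean reversion and a flat initial curve, the first $n\ge2$ moments can be held constant on $\mathbb R_+$ if and only if $H>\frac12-\frac1n$. In the same setting, the whole marginal law can be held constant on any given bounded interval, for every $H$. This law can be chosen with a finite moment of order $p\ge2$ if and only if $p<2/(1-2H)$. For a damped kernel with a matching exponential initial curve and no linear drift, we give a closed-form example on $\mathbb R_+$. As an application, we consider an asset whose Brownian motion is independent of its variance. Our pure-jump models with constant marginal law then have a strictly steeper Markowitz frontier than their Ornstein–Uhlenbeck counterparts with the same marginal law.

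## 1 Introduction

A Markovian variance process can be started from its invariant law, so that short and long maturities see the same distribution. Rough models, motivated by the estimate $H\approx0.1$ of [GJR], do not offer this option. Pagès [Pa] showed that a time-homogeneous Brownian Volterra equation with affine drift and flat initial curve has no stationary regime, apart from Markovian and degenerate cases. Stationary processes do arise as long-time limits [FJ] or as moving averages over an infinite past [BBV, PS], but they are not started from a single random variable.

As a substitute, [Pa] introduced *fake stationarity*. A regime of type I has constant mean and variance, and a regime of type II has a constant marginal law. Type I is obtained by multiplying the diffusion coefficient by a deterministic *stabilizer*. The theory was developed in [GP], and in [GPR] for the rough Heston model. The type II regimes exhibited in [Pa, GP] are Gaussian, so they cannot model a variance.

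Dro and Gnabeyeu [DG] study quadratic BSDEs and the Markowitz problem for inhomogeneous affine Volterra processes with jumps. In their numerical section they switch the jumps off and use the fake stationary rough Heston model. This suggests putting the two ingredients together: *if the jumps are stabilized too, how much closer to stationarity can one get?*

Our main contribution, Theorem 3.5, is that the answer is governed by the exponent
$$p_*=\frac{2}{1-2H}.$$
Jumps are needed to hold the first three moments constant, and they make the moment of order $p_*$ infinite. With positive mean reversion and a flat initial curve there is no other obstruction. All integer moments below $p_*$ can be held constant on $\mathbb R_+$. On a bounded interval the whole law can be held constant, with a finite moment of any prescribed order below $p_*$.

In particular, a constant skewness can be added to a constant mean and variance exactly when $H>1/6$. For the two indices $H=0.1$ and $H=0.4$ used in [DG], the largest numbers of constant finite moments are 2 and 9. The processes we construct are Volterra versions of the model of Barndorff-Nielsen and Shephard [BNS], and they have the same covariance function as the fake stationary rough Heston model.

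As an application, we return to the effect of roughness on mean-variance allocation, which was examined numerically in [HW, AMP, DG]. A type II regime can be compared with a Markovian model having exactly the same marginal law. For our pure-jump regimes without leverage, Theorem 4.1 shows that the rough market always has the better efficient frontier.

**Organization of the work.** Section 2 presents the model. Section 3 treats the case without jumps, then an explicit pure-jump example, and then the main result. Section 4 contains the application, and Section 5 proves two technical lemmas.

## 2 Notations and fake stationary affine Volterra processes with jumps

### 2.1 Notations

- We fix $H\in(0,\frac12)$ and set $\alpha=H+\frac12$, $\gamma=1-\alpha$ and $p_*=1/\gamma>2$.
- The time set $\mathbb T$ is $[0,T]$ or $\mathbb R_+$. We write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$. Powers of functions are pointwise.
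- For a measure $\rho$ on $(0,\infty)$, we write $\hat\rho(z)=\int\eta^z\rho(d\eta)$ wherever the integral converges absolutely.
- If $\hat\rho(1)<\infty$, then $\mathcal P(\rho)$ is the law of the sum of the points of a Poisson process with intensity $\rho$. It determines $\rho$. It has a finite moment of order $p\ge1$ if and only if $\hat\rho(p)<\infty$ [Sa, Theorem 25.3], and its $j$-th cumulant is $\hat\rho(j)$.

### 2.2 Preliminaries

Let $b,\lambda\ge0$ and $K(t)=e^{-bt}t^{-\gamma}/\Gamma(\alpha)$. We consider
$$
\begin{aligned}
V_t&=\varphi(t)V_0+\int_0^tK(t-s)\big(\mu(s)-\lambda V_s\big)\,ds+\int_0^tK(t-s)\,dM_s,\\
dM_s&=\varsigma(s)\sqrt{V_s}\,dW_s+\int_0^\infty\eta\,\tilde N(ds,d\eta).
\end{aligned}\tag{2.1}
$$
Here $W$ is a Brownian motion. The jump measure $N$ has compensator $(\nu_0(s,d\eta)+V_s\nu_1(s,d\eta))\,ds$, and $\tilde N$ is the compensated measure. This is the one-dimensional variance equation of [DG], except that $\nu_0$ and $\nu_1$ may depend on time and have infinite mass.

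**Assumption 2.1.** The coefficients are deterministic. The function $\varphi$ is continuous with $\varphi(0)=1$, and $\mu\in L^2_{\rm loc}$. The functions $\varsigma$, $\hat\nu_0(\cdot,2)$ and $\hat\nu_1(\cdot,2)$ are Borel and locally bounded.

This assumption is in force throughout. A *solution* is a non-negative predictable process, on some filtered probability space, such that $t\mapsto\mathbb E[V_t^2]$ is locally bounded and (2.1) holds a.s. for each $t$. As in [BLP], paths need not be càdlàg, since each jump of $M$ creates an integrable spike in $V$. Unlike [DG], we do not assume moments of all orders.

**Definition 2.2.** A solution is *non-trivial* if $\operatorname{Var}(V_0)>0$ and $\mathbb P(V_t\ne V_0)>0$ for some $t\in\mathbb T$. A non-trivial solution is

- a *regime of order $n$* if $\mathbb E[V_t^j]$ is finite and independent of $t\in\mathbb T$ for $j=1,\dots,n$;
- a *type II regime* if the law of $V_t$ is independent of $t\in\mathbb T$.

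Order 2 corresponds to type I in [Pa].

The solution of $k=K-\lambda k*K$ is
$$k(t)=t^{-\gamma}\ell(t),\qquad \ell(t)=e^{-bt}E_{\alpha,\alpha}(-\lambda t^\alpha),$$
where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. The resolvent of a completely monotone kernel is completely monotone [GLS, Ch. 5, Theorem 3.1], so $k$ is positive, decreasing and analytic on $(0,\infty)$. The function $\ell$ is positive and continuous on $\mathbb R_+$, and $|\ell'(t)|\le C_Tt^{-\gamma}$ on $(0,T]$.

By the ordinary and stochastic Fubini theorems, as in [Pa, Proposition 2.1], equation (2.1) is equivalent to
$$V_t=R(t)V_0+(k*\mu)(t)+\int_0^tk(t-s)\,dM_s,\qquad R:=\varphi-\lambda k*\varphi.\tag{2.2}$$
If the mean is a constant $m$, then for $s\le t$
$$\xi^t_s:=\mathbb E[V_t\mid\mathcal F_s]-m=R(t)(V_0-m)+\int_0^sk(t-u)\,dM_u.\tag{2.3}$$

Our non-existence results hold for all $b,\lambda,\varphi$. Our constructions use one of two specifications.

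- **(S1)** $\lambda>0$, $b\ge0$ and $\varphi\equiv1$. Then $R(t)=1-\lambda\int_0^tk$, and $\lambda\int_0^\infty k=\lambda/(b^\alpha+\lambda)\le1$. The case $b=0$ is that of the numerical section of [DG].
- **(S2)** $\lambda=0$, $b>0$ and $\varphi(t)=e^{-bt}$. Then $k=K$ and $R(t)=e^{-bt}$.

In both cases $R$ is positive and strictly decreasing.

**Lemma 2.3.** *Assume (S1) or (S2). Let $\Pi\ne0$ satisfy $\hat\Pi(1)+\hat\Pi(2)<\infty$, and let $\hat\nu_0(\cdot,1)$ and $\hat\nu_0(\cdot,2)$ be locally bounded. Let $N$ be a Poisson measure with intensity $\nu_0(s,d\eta)\,ds$, independent of $V_0\sim\mathcal P(\Pi)$. Then*
$$V_t=R(t)V_0+\int_{(0,t)\times(0,\infty)}k(t-s)\,\eta\,N(ds,d\eta)\tag{2.4}$$
*is a non-trivial solution of (2.1) with $\varsigma=0$, $\nu_1=0$ and $\mu=\hat\nu_0(\cdot,1)$. Consider the identity*
$$\int_0^tk(t-s)^z\,\hat\nu_0(s,z)\,ds=\big(1-R(t)^z\big)\hat\Pi(z),\qquad t\in\mathbb T.\tag{2.5}$$
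*If it holds with finite terms for $z=1,\dots,n$, then $V$ is a regime of order $n$. If it holds on the line $\operatorname{Re}z=1$, then $V$ is a type II regime.*

**Proof:** The process is non-negative and satisfies (2.2). It is an increasing limit of left-continuous adapted processes, obtained by truncating $k$, so it is predictable. It is a.s. finite at each $t$, and we set it to $0$ where it is infinite. It is non-trivial because $\operatorname{Cov}(V_0,V_t)=R(t)\operatorname{Var}(V_0)$.

By the mapping theorem, $V_t\sim\mathcal P(\Pi_t)$ with
$$\hat\Pi_t(z)=R(t)^z\hat\Pi(z)+\int_0^tk(t-s)^z\hat\nu_0(s,z)\,ds.$$
Thus (2.5) says that $\hat\Pi_t(z)=\hat\Pi(z)$. For integer $z$ this is an equality of cumulants. On $\operatorname{Re}z=1$, it says that the finite measures $\eta\,\Pi_t(d\eta)$ and $\eta\,\Pi(d\eta)$ have the same Fourier transform in the variable $\log\eta$, so $\Pi_t=\Pi$. $\square$

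**Remark 2.4.** Identity (2.5) is preserved if $\Pi$ and $\nu_0$ are multiplied by $c_1>0$ and their jump sizes by $c_2>0$. The mean is then multiplied by $c_1c_2$ and the variance by $c_1c_2^2$. Hence one regime of the form (2.4) yields regimes with any prescribed positive mean and variance.

## 3 Fake stationarity beyond two moments

### 3.1 The obstruction in the case without jumps

**Proposition 3.1.** *If $M$ is continuous, then $V$ is neither a regime of order 3 nor a type II regime.*

**Proof:** Suppose that it is one or the other, with mean $m>0$ and variance $v>0$.

*Step 1 (An identity for the initial law).* Put
$$q_t(s)=\mathbb E[(\xi_s^t)^2]=vR(t)^2+m\int_0^sk(t-u)^2\varsigma(u)^2\,du,\qquad\text{so that } q_t(t)=v.$$
Let $t_0=\sup\{t\in\mathbb T:\int_0^t\varsigma^2=0\}$. Up to time $t_0$ we have $R^2=1$, hence $R=1$ and $V_t=V_0$. Non-triviality gives $t_0<\sup\mathbb T$. For $t>t_0$ we have $R(t)^2<1$, and $R(t)\to1$ as $t\downarrow t_0$.

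Since $\|V_s-V_0\|_2^2=2v(1-R(s))$ and conditional expectation is a contraction,
$$\sup_{s\le t}\big(\|V_s-V_0\|_2+\|m+\xi^t_s-V_0\|_2\big)\longrightarrow0\qquad\text{as }t\downarrow t_0.\tag{3.1}$$

Take $g(x)=e^{-ux}$ with $u>0$ in the type II case, and $g(x)=(x-m)^3$ in the order 3 case. In both cases $\mathbb E g(V_t)=\mathbb Eg(V_0)$. Itô's formula for the non-negative martingale $m+\xi^t$ gives
$$\mathbb Eg(V_0)-\mathbb Eg\big(m+R(t)(V_0-m)\big)=\frac1{2m}\int_0^t\mathbb E\big[g''(m+\xi^t_s)V_s\big]\,dq_t(s).\tag{3.2}$$
The stochastic integral has mean zero. In the first case $g'$ is bounded on $\mathbb R_+$. In the second, $\sup_s(\xi_s^t)^2\,\langle\xi^t\rangle_t^{1/2}$ is integrable by the Hölder, Doob and Burkholder–Davis–Gundy inequalities, because $V_t\in L^3$.

The function $g''$ is Lipschitz on $\mathbb R_+$, and $dq_t$ has mass $v(1-R(t)^2)$. Divide (3.2) by $1-R(t)$ and let $t\downarrow t_0$. Dominated convergence on the left and (3.1) on the right give
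$$m\,\mathbb E[(V_0-m)g'(V_0)]=v\,\mathbb E[V_0g''(V_0)].\tag{3.3}$$

*Step 2 (Reduction to order 3).* In the type II case, (3.3) reads $(1+uv/m)\chi'(u)=-m\chi(u)$ for $\chi(u)=\mathbb Ee^{-uV_0}$. So $V_0$ has a Gamma law, and $V$ is also a regime of order 3.

*Step 3 (Equality in the Cauchy–Schwarz inequality).* For the cubic $g$, (3.3) gives $\mathbb E(V_0-m)^3=2v^2/m$. Fix $t>t_0$ with $R(t)>0$. Then (3.2) becomes the first equality in
$$\tfrac23v^2\big(1-R(t)^3\big)=\int_0^t\mathbb E\big[\xi^t_s(V_s-m)\big]\,dq_t(s)\le\int_0^t\sqrt{v\,q_t(s)}\,dq_t(s)=\tfrac23v^2\big(1-R(t)^3\big).$$
Hence equality holds in the Cauchy–Schwarz inequality for $dq_t$-a.e. $s$. In particular, there are $s\in(t_0,t)$ and $c\in\mathbb R$ with $\xi^t_s=c\,\xi_s^s$ a.s. By (2.3),
$$\int_0^s\big(k(t-u)-c\,k(s-u)\big)^2\varsigma(u)^2\,du=0.$$
The analytic function $u\mapsto k(t-u)-c\,k(s-u)$ thus vanishes on a set of positive measure, hence on all of $(0,s)$. This forces $c>0$. Letting $u\uparrow s$ contradicts $k(0+)=\infty$. $\square$

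### 3.2 An explicit example in the pure-jump case

Under (S2), equation (2.5) can be solved by Euler's formula
$$\int_0^t(t-s)^{-\gamma z}s^{\gamma z-1}\,ds=\frac{\pi}{\sin(\pi\gamma z)},\qquad0<\operatorname{Re}z<p_*.\tag{3.4}$$
Convolution identities for gamma kernels were used for stationary moving averages in [BBV, PS]. Here we use one for all complex powers of the kernel at once.

**Proposition 3.2.** *Assume (S2) and let $c,y>0$. Let $\nu_0(s,\cdot)$ be the image of the measure $c\,du/u$ on $(0,s)$ under $u\mapsto\Gamma(\alpha)\,y\,u^\gamma e^{-bu}$, and let*
$$\Pi(dx)=\frac cb\,\log\Big(1+\Big(\frac yx\Big)^{p_*}\Big)\frac{dx}x.$$
*Then (2.4) is a type II regime on $\mathbb R_+$. Its marginal law has finite moments of all positive orders below $p_*$.*

**Proof:** Let $0<\operatorname{Re}z<p_*$. Integration by parts and the substitution $w=(x/y)^{p_*}$ give
$$\hat\Pi(z)=\frac{cy^z}{bz}\int_0^\infty\frac{w^{\gamma z-1}}{1+w}\,dw=\frac{cy^z}{bz}\,\frac\pi{\sin(\pi\gamma z)}.$$
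Moreover, $\hat\nu_0(s,z)=c\,\Gamma(\alpha)^zy^z\int_0^su^{\gamma z-1}e^{-bzu}\,du$, which is bounded in $s$. By associativity of convolution and (3.4), the left side of (2.5) equals
$$cy^z\,\frac\pi{\sin(\pi\gamma z)}\int_0^te^{-bzr}\,dr=(1-e^{-bzt})\,\hat\Pi(z).$$
Lemma 2.3 applies. $\square$

### 3.3 The mean-reverting case and main result

Under (S1), identity (2.5) suggests taking $\hat\nu_0(t,z)=\hat\Pi(z)A_z(t)$, where
$$k^z*A_z=1-R^z.\tag{3.5}$$
For $z=2$, this is the equation of [Pa] for the squared stabilizer. We need it for complex $z$. The difficulty is to find a single $\Pi$ such that, for every $t$, the product $\hat\Pi(z)A_z(t)$ is the transform of a *positive* measure. This is done by the next two lemmas, proved in Section 5.

**Lemma 3.3 (Stabilizers of complex order).** *Assume (S1). For $0<\operatorname{Re}z<p_*$, equation (3.5) has a unique locally integrable solution $A_z$, which is continuous on $(0,\infty)$. Set $F_t(z)=t^{\gamma(1-z)}A_z(t)$.*

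*(i) Each $F_t$ is holomorphic, and real for real $z$. Given $T<\infty$, $0<\beta_-<\beta_+<p_*$ and $\omega>\pi\gamma/\alpha$, there are $c\in(0,1]$ and $C>0$ such that every $F=F_t$ with $t\in(0,T]$ satisfies*
$$F(x)\ge c,\qquad|F(x+iy)|\le\exp\big(Ce^{\omega|y|}\big),\qquad x\in(\beta_-,\beta_+),\ y\in\mathbb R.\tag{3.6}$$

*(ii) For each integer $1\le j<p_*$, the function $A_j$ is bounded and bounded away from zero on $[1,\infty)$.*

**Lemma 3.4 (A common positive multiplier).** *Let $S=\{\beta_-<\operatorname{Re}z<\beta_+\}$, let $0<\omega<\pi/(\beta_+-\beta_-)$, and let $c,C>0$. There is a holomorphic function $\Phi$ on $S$ with the following property. For every holomorphic $F$ on $S$ satisfying (3.6), there is a non-zero positive measure $\rho_F$ on $(0,\infty)$ with $\hat\rho_F=\Phi F$ on $S$.*

In parts (b) and (c) below, $K$, $\lambda$ and $\varphi$ are given. Existence means that $\mu,\varsigma,\nu_0,\nu_1$ and the law of $V_0$ can be chosen suitably.

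**Theorem 3.5.** *Let Assumption 2.1 hold, and let $m,v>0$.*

*(a) In every regime of order 3 and in every type II regime, $M$ has jumps with positive probability, and $\mathbb E[V_t^{p_*}]=\infty$ for some $t\in\mathbb T$.*

*(b) Assume (S1) and let $n\ge2$ be an integer. A regime of order $n$ on $\mathbb R_+$ with mean $m$ and variance $v$ exists if and only if $n<p_*$, that is, $H>\frac12-\frac1n$.*

*(c) Assume (S1), and let $T<\infty$ and $p\ge2$. A type II regime on $[0,T]$ with mean $m$, variance $v$ and $\mathbb E[V_0^p]<\infty$ exists if and only if $p<p_*$.*

*When they exist, the regimes in (b) and (c) can be taken of the form (2.4).*

**Proof:** *Step 1 (Part (a) and necessity).* By Proposition 3.1, $M$ is not continuous. Suppose that $\mathbb E[V_t^{p_*}]<\infty$ for every $t$, and put $\jmath(s)=\hat\nu_0(s,p_*)+\mathbb E[V_0]\,\hat\nu_1(s,p_*)\in[0,\infty]$. Since $p_*\ge2$, the Burkholder–Davis–Gundy and Doob inequalities give
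$$\int_0^tk(t-s)^{p_*}\jmath(s)\,ds=\mathbb E\sum_{s\le t}|\Delta\xi^t_s|^{p_*}\le\mathbb E\big[[\xi^t]_t^{p_*/2}\big]<\infty.$$
Now $k(u)^{p_*}=\ell(u)^{p_*}/u$. Therefore, for every $t>0$,
$$\frac1\varepsilon\int_{t-\varepsilon}^t\jmath(s)\,ds\le\int_{t-\varepsilon}^t\frac{\jmath(s)}{t-s}\,ds\longrightarrow0\qquad\text{as }\varepsilon\downarrow0.$$
Lebesgue's differentiation theorem, applied to $\jmath\wedge1$, yields $\jmath=0$ a.e. So $M$ is continuous, a contradiction. This proves (a). Since $p_*>2$, it also proves necessity in (b) and (c).

By Remark 2.4, we may ignore the values of $m$ and $v$ from now on.

*Step 2 (Sufficiency in (b)).* Let $n<p_*$. We use rapidly growing moments, in the spirit of Boas [Bo]. Put $w(t)=(t\wedge1)^\gamma$ and $a_j(t)=w(t)^{1-j}A_j(t)$. By Lemma 3.3, the vectors $a(t)=(a_1(t),\dots,a_n(t))$, $t>0$, lie in a compact subset of $(0,\infty)^n$.

The matrix $\mathbf Q=(Q^{-(i-j)^2})_{i,j\le n}$ tends to the identity as $Q\to\infty$. For $Q$ large, the vectors $c(t)=\mathbf Q^{-1}a(t)$, $t>0$, and $c^0=\mathbf Q^{-1}(1,\dots,1)$ therefore all have positive entries. Define
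$$\Pi=\sum_{i=1}^nc_i^0\,Q^{-i^2}\delta_{Q^{2i}},\qquad\nu_0(t,\cdot)=\frac1{w(t)}\sum_{i=1}^nc_i(t)\,Q^{-i^2}\delta_{w(t)Q^{2i}}.$$
Since $2ij-i^2=j^2-(i-j)^2$, we get $\hat\Pi(j)=Q^{j^2}$ and $\hat\nu_0(t,j)=Q^{j^2}A_j(t)$ for $j=1,\dots,n$. These are bounded in $t$, and (2.5) follows from (3.5).

*Step 3 (Sufficiency in (c)).* Let $2\le p<p_*$. Choose $\beta_+\in(p,p_*)$, and then $\beta_-\in(0,1)$ so close to 1 that
$$\beta_+-\beta_-<p_*-1=\alpha/\gamma.$$
We can then pick $\omega$ with $\pi\gamma/\alpha<\omega<\pi/(\beta_+-\beta_-)$. By Lemma 3.3, Lemma 3.4 applies with one $\Phi$ to the constant function $1$ and to all the functions $F_t$, $t\in(0,T]$.

Let $\Pi=\rho_1$. Let $\nu_0(t,\cdot)$ be $t^{-\gamma}$ times the image of $\rho_{F_t}$ under $\eta\mapsto t^\gamma\eta$. This is measurable in $t$, by formula (5.3) below. On $S$ we have
$$\hat\Pi(z)=\Phi(z),\qquad\hat\nu_0(t,z)=t^{\gamma(z-1)}\Phi(z)F_t(z)=\hat\Pi(z)A_z(t).$$
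The strip contains $1$, $2$ and $p$, and $\hat\nu_0(t,1)$ and $\hat\nu_0(t,2)$ are bounded on $(0,T]$ by (3.6). Identity (2.5) holds on $S$ by (3.5). Lemma 2.3 gives a type II regime, and $\mathbb E[V_0^p]<\infty$ because $\hat\Pi(p)<\infty$. $\square$

**Remarks.**

1. Under (S1), consider any regime of order 2 and put $\sigma^2(t)=d\,\mathbb E\langle M\rangle_t/dt$. Then $k^2*\sigma^2=v(1-R^2)$, so $\sigma^2=vA_2$ a.e. and
$$\operatorname{Cov}(V_s,V_t)=vR(s)R(t)+v\int_0^{s\wedge t}k(s-u)k(t-u)A_2(u)\,du.$$
Our regimes therefore have the covariance function of the fake stationary rough Heston model with the same $K$, $\lambda$ and $v$.

2. Since $A_2(t)=O(t^\gamma)$ near $0$, non-zero *time-independent* jump measures are incompatible with a regime of order 2 under (S1). This is why we let $\nu_0$ and $\nu_1$ depend on time.

3. Independent components give multivariate regimes, but the common jumps of [DG] cannot be kept across different Hurst indices. Let $V^1,V^2$ be regimes of order 2 on the same filtered space, each under (S1), with $\alpha_1<\alpha_2$, independent Brownian motions and constant covariance $\Omega$. By (2.3),
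$$\Omega\,\big(1-R_1(t)R_2(t)\big)=\mathbb E\sum_{s<t}k_1(t-s)k_2(t-s)\,\Delta M^1_s\,\Delta M^2_s.$$
By the Cauchy–Schwarz inequality, the right side is at most $\sqrt{v_1v_2(1-R_1^2)(1-R_2^2)}=O(t^{(\alpha_1+\alpha_2)/2})$. On the other hand, $1-R_1R_2$ is of exact order $t^{\alpha_1}$ as $t\downarrow0$. Thus $\Omega=0$, and $M^1$ and $M^2$ a.s. never jump together.

## 4 Application to the mean-variance problem at a fixed marginal law

### 4.1 The two market models

Assume (S1) or (S2), and let $V$ be a type II regime on $[0,T]$ of the form (2.4).

By (2.4), $V_0$ has the law of $cV_0$ plus an independent variable for every $c\in[R(T),1)$, and by iteration for every $c\in(0,1)$. So $\mathcal P(\Pi)$ is self-decomposable. Consequently $\Pi(dx)=\kappa(x)\,dx/x$ with $\kappa$ non-increasing. Moreover, $\mathcal P(\Pi)$ is the marginal law of the stationary process $dO_t=-O_t\,dt+dZ_t$, where $Z$ is the driftless subordinator with Lévy measure $-d\kappa$ (see [Sa, Corollary 15.11 and Theorem 17.5] and [BNS]).

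We call
$$\bar V_t=O_{-\log R(t)}$$
the *Markovian counterpart* of $V$. It has the same marginal law as $V$ and the same correlation $R(t)$ with its initial value. Under (S2) it is the stationary model of [BNS] with rate $b$.

We work in discounted units. Let $\theta\ne0$, and let $B$ be a Brownian motion independent of $(V_0,N)$. The filtration is generated by $V_0$, $N$ and $B$. The asset price and the wealth follow
$$dS_t=S_t\big(\theta V_t\,dt+\sqrt{V_t}\,dB_t\big),\qquad dX_t=u_t\,\frac{dS_t}{S_t},\qquad X_0=x_0.$$
As in [DG], a predictable strategy $u$ is admissible if $\int_0^Tu_t^2V_t\,dt<\infty$ a.s. and $\mathbb E\sup_{t\le T}X_t^2<\infty$. The Markovian market is defined in the same way from $\bar V$ and an independent Brownian motion.

### 4.2 Comparison of the efficient frontiers

**Theorem 4.1.** *In the setting of Section 4.1, the minimum of $\operatorname{Var}(X_T)$ over admissible strategies with $\mathbb E[X_T]=x_1$ is attained in both markets. It equals $(x_1-x_0)^2/\mathsf a^2$ in the rough market and $(x_1-x_0)^2/\bar{\mathsf a}^2$ in the Markovian market, where the slopes $\mathsf a,\bar{\mathsf a}>0$ satisfy*
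$$\log(1+\mathsf a^2)>\log(1+\bar{\mathsf a}^2)=\theta^2\int_0^T\!\!\int_0^\infty x\,e^{-\theta^2\tau(t)x}\,\Pi(dx)\,dt,\qquad\tau(t)=\frac1{R(t)}\int_t^TR(s)\,ds.$$

**Proof:** *Step 1 (The frontier).* This step is the usual completion of squares [LZ], and it applies to both markets. Let
$$\Gamma_t=\mathbb E\big[e^{-\theta^2\int_t^TV_s\,ds}\,\big|\,\mathcal F_t\big]\in(0,1],\qquad\mathsf g=\mathbb E[\Gamma_0]\in(0,1).$$
The martingale $\Gamma_te^{-\theta^2\int_0^tV_s\,ds}$ is independent of $B$, so its bracket with $B$ vanishes. For $\zeta\in\mathbb R$, Itô's formula shows that
$$\Gamma_t(X_t-\zeta)^2-\int_0^t\Gamma_sV_s\big(u_s+\theta(X_s-\zeta)\big)^2\,ds$$
is a local martingale. Localization and dominated convergence give $\mathbb E(X_T-\zeta)^2\ge\mathsf g\,(x_0-\zeta)^2$ for every admissible $u$.

The feedback $u=-\theta(X-\zeta)$ produces $X=\zeta+(x_0-\zeta)\mathcal E$, where
$$\mathcal E_t=\exp\Big(-\theta\int_0^t\sqrt{V_s}\,dB_s-\tfrac32\theta^2\int_0^tV_s\,ds\Big).$$
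Since $\mathcal E^3$ is a positive local martingale, $\mathbb P(\sup_t\mathcal E_t\ge x)\le x^{-3}$, so this strategy is admissible. Conditioning on $V$ gives $\mathbb E[\mathcal E_T]=\mathbb E[\mathcal E_T^2]=\mathsf g$.

Choose $\zeta$ with $x_1-\zeta=\mathsf g(x_0-\zeta)$. The feedback then has mean $x_1$ and attains the lower bound, so it minimizes the variance. The minimal variance is $\mathsf g(x_1-x_0)^2/(1-\mathsf g)$. Hence $\log(1+\mathsf a^2)=-\log\mathsf g$.

*Step 2 (A jump fades faster than the initial value).* We claim that $t\mapsto k(t-s)/R(t)$ is strictly decreasing on $(s,T]$ for each $s\in(0,T)$. This is clear under (S2).

Under (S1), $k$ is completely monotone and not an exponential, so $h=-k'/k$ is strictly decreasing. Therefore
$$R(t)\ge\lambda\int_t^\infty k(r)\,dr\ge\lambda k(t)/h(t).$$
It follows that $-R'(t)/R(t)\le h(t)<h(t-s)$, which proves the claim.

*Step 3 (Comparison).* Each of $V$ and $\bar V$ is, in law, the sum of the points of a Poisson process of non-negative paths $f$.

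- For $V$, the paths are $xR(t)$ and $\eta\,k(t-s)\mathbf 1_{t>s}$.
- For $\bar V$, the paths are $xR(t)$ and $x\,R(t)R(s)^{-1}\mathbf 1_{t\ge s}$.

Let $\mathbf n$ be the intensity measure in either case. For every $t$, its image under $f\mapsto f(t)$, restricted to $(0,\infty)$, is $\Pi$. The exponential formula gives
$$-\log\mathsf g=\int\big(1-e^{-\theta^2\int_0^Tf}\big)\,\mathbf n(df)=\theta^2\int_0^T\!\!\int f(t)\,e^{-\theta^2\int_t^Tf}\,\mathbf n(df)\,dt.$$

Suppose $f(t)>0$ and $t<T$. For all paths of $\bar V$, and for the initial paths of $V$, we have $\int_t^Tf=\tau(t)f(t)$. This gives the formula for $\bar{\mathsf a}$. For the other paths of $V$, Step 2 gives $\int_t^Tf<\tau(t)f(t)$. These paths have positive measure by (2.5), since $R(t)<1$ for $t>0$. The strict inequality follows. $\square$

## 5 Proofs of the technical lemmas

### 5.1 Proof of Lemma 3.3

Write $z=x+iy$. In Steps 1 and 2, constants are uniform in $x\in[\beta_-,\beta_+]$, $y\in\mathbb R$ and $t\in(0,T]$.

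*Step 1 (Existence and upper bound).* We use the classical reduction of an Abel equation to an equation of the second kind. Let
$$J_z(t)=\frac{\sin(\pi\gamma z)}\pi\,t^{\gamma z-1},\qquad g_z=\lambda zR^{z-1}k,$$
so that $1-R^z=1*g_z$. By (3.4), convolution with $J_z$ is injective on $L^1_{\rm loc}$. Also,
$$G_z(t):=(J_z*k^z)(t)=\frac{\sin(\pi\gamma z)}\pi\int_0^1u^{-\gamma z}(1-u)^{\gamma z-1}\ell(tu)^z\,du,\qquad G_z(0+)=\ell(0)^z.$$
We may differentiate under the integral sign, because $|\ell'(t)|\le C_Tt^{-\gamma}$. Convolving (3.5) with $J_z$ and differentiating shows that it is equivalent to
$$A_z=P_z-D_z*A_z,\qquad P_z=\ell(0)^{-z}J_z*g_z,\qquad D_z=\ell(0)^{-z}G_z'.\tag{5.1}$$

Put $\delta=\alpha+\gamma x$ and $\Lambda=C(1+|y|)e^{\pi\gamma|y|}$. Since $|\sin(\pi\gamma z)|\le e^{\pi\gamma|y|}$, for $C$ large we have
$$|D_z(t)|\le\Lambda\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad|P_z(t)|\le\Lambda\frac{t^{\delta-1}}{\Gamma(\delta)}.$$
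So (5.1) has a unique locally integrable solution, given by its Neumann series, and
$$|A_z(t)|\le\Lambda t^{\delta-1}\sum_{j\ge0}\frac{(\Lambda t^\alpha)^j}{\Gamma(\delta+j\alpha)}\le C\Lambda\,t^{\gamma(x-1)}E_{\alpha,\alpha}(\Lambda T^\alpha).$$
The series converges locally uniformly in $(t,z)$. Its sum is therefore continuous in $t>0$, holomorphic in $z$, and real for real $z$. By continuity, (3.5) holds for every $t>0$.

The entire function $E_{\alpha,\alpha}$ has order $1/\alpha$ and finite type. Thus $|F_t(z)|\le C\exp(C\Lambda^{1/\alpha})$. Since $\omega>\pi\gamma/\alpha$, the upper bound in (3.6) follows.

*Step 2 (Lower bound).* The function $k^x$ is locally integrable and decreases to $0$. It is thus the tail of the Lévy measure of a driftless subordinator. The potential measure $U$ of this subordinator satisfies [Be, Ch. III]
$$\int e^{-ut}\,U(dt)=\Big(u\int_0^\infty e^{-ut}k(t)^x\,dt\Big)^{-1},\qquad u>0.$$
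Hence $U*k^x=1$ a.e., and $A_x=U*g_x$ a.e. by uniqueness. Moreover,
$$t=\int_0^tU*k^x\le U([0,t])\int_0^tk^x\le C\,U([0,t])\,t^{1-\gamma x}.$$
Since $g_x\ge ct^{-\gamma}$ on $(0,t]$, we obtain $A_x(t)\ge c\,t^{\gamma(x-1)}$ for a.e. $t$, and then for all $t$ by continuity. This proves (i).

*Step 3 (Integer orders).* For an integer $x=j\in[1,p_*)$, the kernel $k^j$ is completely monotone and integrable on $\mathbb R_+$. By [GLS, Ch. 5, Theorem 5.4], $U$ is then the sum of an atom at $0$ and a completely monotone density $U'$. The atom vanishes because $k^j$ is unbounded and $U*k^j=1$. Letting $u\downarrow0$ in the Laplace transform gives $U'(\infty)=1/\int_0^\infty k^j>0$.

The function $g_j$ is decreasing and has integral at most 1. For $t\ge1$ we conclude that
$$U'(\infty)\big(1-R(1)^j\big)\le A_j(t)\le U'(\tfrac12)+U([0,\tfrac12])\,g_j(\tfrac12).\qquad\square$$

### 5.2 Proof of Lemma 3.4

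We multiply by a high power of a fixed function, as in Pólya's theorem on positive polynomials [Po], and we check positivity by the saddle-point method.

*Step 1 (Definition of the measures).* Let $\beta=(\beta_-+\beta_+)/2$ and define
$$\Psi(z)=-\cos\big(\omega(z-\beta)\big)-\log(z-\beta_-)-\log(\beta_+-z),\qquad\Phi=e^{L\Psi},$$
where $L$ will be large. Put $c_0=\cos(\omega(\beta_+-\beta_-)/2)>0$. For $x\in(\beta_-,\beta_+)$, put $d=\min(x-\beta_-,\beta_+-x)$. Then
$$\operatorname{Re}\Psi(x+iy)-\Psi(x)\le-c_0\big(\cosh(\omega y)-1\big)-\tfrac12\log(1+y^2/d^2).$$
Take $L\ge\max(2,2C/c_0)$. Since $e^{\omega|y|}\le2\cosh(\omega y)$, (3.6) gives
$$|(\Phi F)(x+iy)|\le e^{2C}\,\Phi(x)\,(1+y^2/d^2)^{-L/2}.\tag{5.2}$$

Define
$$f_F(u)=\frac1{2\pi}\int_{\mathbb R}(\Phi F)(x+iy)\,e^{-u(x+iy)}\,dy,\qquad u\in\mathbb R.\tag{5.3}$$
By (5.2) and Cauchy's theorem, this does not depend on $x$. It is real by Schwarz reflection. For each $x$ we have $f_F(u)=O(e^{-ux})$ on $\mathbb R$. As $x$ ranges over an open interval, $e^{ux}f_F(u)$ is integrable for each $x$.

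Fourier inversion gives $\int e^{uz}f_F(u)\,du=(\Phi F)(z)$ on $S$. We let $\rho_F$ be the image of $f_F(u)\,du$ under $u\mapsto e^u$. It remains to show that one choice of $L$ makes $f_F>0$ for all $F$.

*Step 2 (Positivity).* The function $\Psi'$ maps $(\beta_-,\beta_+)$ onto $\mathbb R$. Given $u$, choose $x$ in (5.3) with $L\Psi'(x)=u$, and substitute $y=sd/\sqrt L$. Then $f_F(u)$ is a positive multiple of $\int_{\mathbb R}I(s)\,ds$, where
$$I(s)=\exp\Big(L\big[\Psi(x+iy)-\Psi(x)-iy\Psi'(x)\big]\Big)F(x+iy).$$

There is a constant $C_1$, independent of $x$, $F$ and $L$, such that for $|y|\le d/4$
$$1\le d^2\Psi''(x)\le C_1,\qquad|\Psi'''(x+iy)|\le C_1d^{-3},\qquad|F(x+iy)-F(x)|\le C_1|y|/d.$$
The first two bounds follow from the formula for $\Psi$. The third follows from (3.6) and Cauchy's estimate on discs of radius $d/2$.

By Taylor's formula, as $L\to\infty$,
$$I(s)-F(x)\,e^{-d^2\Psi''(x)s^2/2}\longrightarrow0,$$
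uniformly in $x$ and $F$, and locally uniformly in $s$. By (5.2) and Bernoulli's inequality,
$$|I(s)|\le e^{2C}(1+s^2/L)^{-L/2}\le e^{2C}(1+s^2/2)^{-1},$$
and the Gaussian term is at most $e^Ce^{-s^2/2}$. Consequently,
$$\int_{\mathbb R}I(s)\,ds\ge c\sqrt{2\pi/C_1}-o(1)\qquad\text{as }L\to\infty,$$
uniformly in $x$ and $F$. The right side is positive for $L$ large. $\square$

**Concluding remark.** Two questions are not settled here. First, the law constructed in Theorem 3.5(c) depends on $T$, and we do not know whether a square-integrable type II regime exists on all of $\mathbb R_+$ under (S1), as it does under (S2). Second, our constructions have no Brownian part. We do not know whether a type II regime can combine jumps with $\varsigma\ne0$, which would allow a leverage effect of Heston type.
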